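# Light Items and Hard Knapsack Problems: A Short Proof of the Hunsaker–Tovey Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hunsaker and Tovey proved that, with probability tending to 1, Chvátal's random knapsack instances in $n$ variables require at least $2^{n/30}$ branch-and-bound nodes when branching is on variables, even if all simple lifted cover inequalities are added. We give a short, self-contained proof. It raises the bound to $2^{n/10}$ and allows the addition of every inequality that is valid for the original instance, has nonnegative integer coefficients, and has right-hand side at most $n$.

&nbsp;

A single knapsack constraint can force an exponential branch-and-bound tree when branching is on variables. Jeroslow [6] showed this with explicit instances, and Chvátal [1] showed it for almost all instances in a random class with large coefficients. Lower bounds are also known when cutting planes are allowed. Gu, Nemhauser, and Savelsbergh [4] constructed knapsack instances that remain hard with simple lifted cover inequalities, and Dash [3] obtained worst-case bounds for several other families of cuts.

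Hunsaker and Tovey [5] joined these two lines of work by proving that Chvátal's instances remain hard after all simple lifted cover inequalities are added. Their proof, the only one we know of, studies those inequalities in detail. An auxiliary integer program shows that each lifted coefficient is at most 2 and that at most three of them equal 2. Estimates on order statistics then show that the right-hand side of each cut exceeds $3/5$ of the sum of its coefficients.

The proof given here needs none of these steps. It rests on one observation: a point of the linear programming (LP) relaxation that equals $1/2$ on a few light items satisfies every valid inequality with nonnegative integer coefficients and a small right-hand side. To see this, we round the light coordinates and rescale.

The plan of showing that no shallow node can be discarded is Chvátal's, and is also followed in [5]. The fact that a knapsack LP has an optimum with at most one fractional coordinate goes back to Dantzig [2]. Our observation is related to an idea that Rothvoß and Sanità [7] used to bound Chvátal rank: when profits are far from proportional to weights, favoring the efficient items improves on the point $(\frac12,\dots,\frac12)$. All the facts we use about knapsack problems are proved below.

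## 1 Statement of the result

Let $B=10^{n/2}$, and draw the weights $a_1,\dots,a_n$ independently and uniformly from the integers in $[1,B]$. Chvátal's instance is

$$
\max\{\,a\cdot x \;:\; a\cdot x\le r,\ x\in\{0,1\}^n\,\},\qquad r=\Big\lfloor \tfrac12\sum_{i=1}^n a_i\Big\rfloor. \tag{1}
$$

We write $S$ for its set of feasible solutions and $a(I)=\sum_{i\in I}a_i$ for the weight of a set $I$ of items. An inequality is *valid* if it holds on $S$.

A branch-and-bound node fixes some variables to 0 or 1. Its LP maximizes $a\cdot x$ over $x\in[0,1]^n$, subject to those fixings, the constraint $a\cdot x\le r$, and the added cuts. Branching on a free variable creates two children, one for each value. The choice of variable and the order of the nodes are unrestricted.

A node may be *fathomed* if its LP is infeasible, has an integral optimal solution, or has a value that, rounded down, is at most that of a known solution. As in [1, 5], a node may also be discarded by *dominance*. This requires another node that fixes the same variables and, counting only those variables, has no more weight and no less objective value. Every node that is not discarded in one of these ways must be branched on.

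**Theorem 1 (Chvátal)** *With probability tending to 1, every such algorithm, run on (1) without cuts, creates at least $2^{n/10}$ nodes.*

A *cover* is a set $C$ with $a(C)>r$. It gives the valid inequality $\sum_{i\in C}x_i\le |C|-1$. We will not need covers to be minimal.

**Definition 2** *A simple lifted cover inequality is obtained from a cover $C$ as follows. Start with $f(x)=\sum_{i\in C}x_i$. For each $j\notin C$ in turn, in any order, compute*

$$
\alpha_j=|C|-1-\max\{f(x): x\in S,\ x_j=1\} \tag{2}
$$

*and add $\alpha_jx_j$ to $f(x)$. The result is the inequality $f(x)\le |C|-1$.*

The maximum in (2) exists when $a_j\le r$, which Property 1 below guarantees. If $f$ has integer coefficients and $f(x)\le|C|-1$ is valid before a step, then $\alpha_j$ is a nonnegative integer. The inequality remains valid after the step, since nothing changes when $x_j=0$ and (2) covers the case $x_j=1$.

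Call a valid inequality $\alpha\cdot x\le\beta$ *small* if every $\alpha_i$ is a nonnegative integer and $\beta\le n$. By induction, simple lifted cover inequalities are small. This is all we need to know about them.

**Theorem 3** *With probability tending to 1, every branch-and-bound algorithm that branches on variables, run on (1) with any family of small inequalities added, creates at least $2^{n/10}$ nodes. In particular, this holds when all simple lifted cover inequalities are added.*

The last assertion, with $2^{n/30}$ in place of $2^{n/10}$, is the main theorem of [5].

Section 2 lists three properties of an instance, and Section 3 shows that they hold with probability tending to 1. Section 4 derives the lower bound from them, and Section 5 concludes.

## 2 Three properties of the instances

Call item $i$ *light* if $B/100\le a_i\le B/9$. The properties are as follows.

1. The capacity satisfies $r-B\ge 2nB/9$.

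2. At least $n/10+200$ items are light.

3. No set of items has weight $r$, and no two distinct sets have the same weight.

Property 3 comes from Chvátal's argument. Its second half is needed only to rule out dominance.

## 3 The properties hold with probability tending to 1

**Lemma 4** *With probability tending to 1, instance (1) has Properties 1, 2, and 3.*

**Proof:** The mean of $a_i/B$ tends to $\frac12$, and the probability that an item is light tends to $\frac19-\frac1{100}=\frac{91}{900}$. An average of $n$ independent variables with values in $[0,1]$ has variance at most $1/n$. By Chebyshev's inequality, $r/(nB)$ therefore converges in probability to $\frac14>\frac29$, and the fraction of light items converges in probability to $\frac{91}{900}>\frac1{10}$. This gives Properties 1 and 2.

A set of weight $r$ has a complement of weight $r$ or $r+1$. So if either half of Property 3 fails, then $v\cdot a\in\{0,1\}$ for some nonzero $v\in\{-1,0,1\}^n$. For a given $v$ this has probability at most $2/\lfloor B\rfloor$, as one sees by conditioning on all weights except one with $v_i\ne0$. Thus Property 3 fails with probability at most $2\cdot3^n/\lfloor B\rfloor$, which tends to 0 because $3<\sqrt{10}$. ■

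## 4 The properties force an exponential tree

From here on the argument is deterministic. Section 4.1 treats points that leave room for one more item. Section 4.2 reduces the points we need to that case, and Section 4.3 proves Theorem 3.

### 4.1 Points with room for one more item are not cut off

**Lemma 5** *Let $\alpha\cdot x\le\beta$ be valid, with $\alpha\ge0$. If $y\in[0,1]^n$ and $a\cdot y\le r-B$, then $\alpha\cdot y\le\beta$.*

**Proof:** It suffices to consider a vertex $y$ of the polytope $\{y\in[0,1]^n: a\cdot y\le r-B\}$. Only one constraint is not a bound on a variable, so $y$ has at most one fractional coordinate. Rounding it up adds at most $B$ to the weight. Hence $\lceil y\rceil\in S$ and $\alpha\cdot y\le\alpha\cdot\lceil y\rceil\le\beta$. ■

### 4.2 Light items at one half protect a point from small inequalities

Consider a light item in a small inequality. If its coefficient is 0, dropping it saves weight at no loss to the left-hand side. Otherwise its coefficient is at least 1, which is large in proportion to its weight, and it pays to take the whole item.

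**Lemma 6** *Assume Property 1, and let $L$ be a set of at least 200 light items. If $x\in[0,1]^n$ satisfies $a\cdot x\le r$ and $x_i=\frac12$ for all $i\in L$, then $x$ satisfies every small inequality.*

**Proof:** Take a small inequality with coefficients $\alpha$ and right-hand side $\beta$. Obtain $z$ from $x$ by rounding each coordinate $i\in L$ up to 1 if $\alpha_i\ge1$, and down to 0 if $\alpha_i=0$. Let $k$ be the number of coordinates rounded up, and put $\lambda=1+\frac{k}{2n}$.

We have $a(L)\ge 200\cdot\frac{B}{100}=2B$, and Property 1 says that $\frac B9\le\frac{r-B}{2n}$. Therefore

$$
a\cdot z\;\le\; r-\frac{a(L)}2+\frac{kB}{9}\;\le\;(r-B)+k\,\frac{r-B}{2n}\;=\;\lambda(r-B).
$$

Since $\lambda\ge1$, Lemma 5 applies to $z/\lambda$ and gives $\alpha\cdot z\le\lambda\beta$. Using $\beta\le n$, we obtain

$$
\alpha\cdot x+\frac k2\;\le\;\alpha\cdot z\;\le\;\lambda\beta\;\le\;\beta+\frac k2 .
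$$

Hence $\alpha\cdot x\le\beta$. ■

### 4.3 No shallow node can be discarded

**Proof of Theorem 3:** By Lemma 4 we may assume Properties 1, 2, and 3. Consider a node whose set $F$ of fixed variables has $|F|\le n/10$. Let $L$ be the set of light items outside $F$. Property 2 gives $|L|\ge200$, and Property 1 gives

$$
a(F\cup L)\le\frac{nB}{10}+\frac{nB}{9}<r .
$$

For $t\in[0,1]$, let $x(t)$ take the node's values on $F$, the value $\frac12$ on $L$, and the value $t$ elsewhere. The total weight is at least $2r$, so

$$
a\cdot x(0)\;\le\; a(F\cup L)\;<\;r\;<\;2r-a(F\cup L)\;\le\; a\cdot x(1).
$$

Thus $a\cdot x(t)=r$ for some $t$. By Lemma 6 this point satisfies all the added cuts, so the node's LP is feasible and has value $r$. By Property 3, every solution in $S$ has value at most $r-1$. The node therefore cannot be fathomed.

Nor can it be dominated. Any other node that fixes exactly $F$ disagrees with it on the variable branched on at their last common ancestor. Since weight and objective value coincide, dominance would give two distinct sets of equal weight, contrary to Property 3.

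So every node of depth at most $n/10$ is branched on, and the tree has at least $2^{\lfloor n/10\rfloor+1}>2^{n/10}$ nodes. ■

## 5 Conclusions

Simple lifted cover inequalities fail to make Chvátal's instances easy for a reason that has little to do with covers or lifting: their coefficients are nonnegative integers and their right-hand sides are at most $n$. With probability tending to 1, Chvátal's bound of $2^{n/10}$ nodes survives the addition of all valid inequalities of this kind.

Chvátal also allowed rudimentary divisibility arguments. The bound is unaffected if a node may round its remaining capacity down to a multiple of the greatest common divisor of its free weights. Indeed, the probability that some $m=\lceil 9n/10\rceil$ weights share a divisor greater than 1 is at most $\binom nm\sum_{d\ge2}d^{-m}\le 2^{n/2}\cdot2^{2-m}$, which tends to 0. Outside this event, the rounding changes nothing at depth at most $n/10$.

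Like the theorem in [5], our result concerns branching on variables and cuts that are valid for the original instance. It makes no claim about branching on general disjunctions. Some restriction on the cuts is necessary, since the single valid inequality $a\cdot x\le\max_{s\in S}a\cdot s$ closes the gap at the root. It would be interesting to know how large the right-hand sides must be before trees of subexponential size become possible.
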